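# A Sharp Step-Size Growth Exponent for Strong Convergence of Golden Ratio Subgradient Extragradient Algorithms in Deblurring on the Infinite Pixel Grid

Claude

*Autonomous unpublished manuscript*

**Keywords:** equilibrium problem | golden ratio technique | image restoration | increasing step size | strong convergence | subgradient extragradient method

## ABSTRACT

Rehman, Pholasa and Pakkaranang proved weak convergence of two golden ratio subgradient extragradient algorithms with increasing but bounded step sizes. They tested them on box-constrained deblurring with a $9\times9$ Gaussian stencil. We study this model on the infinite pixel grid, with exact data and a square-summable initial error. For that separable stencil, with its one-dimensional weights rounded to rational numbers, we construct an image and starting points for which the error tends to zero uniformly but keeps almost all of its $\ell^2$ norm. The failure persists for very rapidly increasing steps. For $\lambda_k=\exp(\exp(k^\beta))$, the algorithms converge strongly for every image and every starting point if and only if $\beta\ge1/2$. Sufficiency holds for every nonzero finite stencil. Necessity holds for every stencil $h\otimes h$ such that $h$ is even with algebraic weights and its transfer function has only simple zeros, one of them an irrational multiple of $\pi$. In contrast, for an open dense set of even stencils, all nondecreasing step sizes give strong convergence.

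**MSC2020 Classification:** 47J25, 65J15, 90C25, 94A08

## 1 | Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The *equilibrium problem* [1] for a bifunction $\mathcal F$ asks for $x^*\in\mathcal C$ with

$$\mathcal F(x^*,y)\ge0,\qquad\forall\,y\in\mathcal C.\tag{EP}$$

The extragradient method [2, 3] solves it by two proximal steps per iteration, and the second step can be taken over a half-space [4]. Rehman, Pholasa and Pakkaranang [5] added golden ratio averaging [6] and step sizes that increase to a finite limit. They proved weak convergence, and $R$-linear convergence under strong pseudomonotonicity. Their main application is deblurring with intensities in $[0,255]$ and a $9\times9$ Gaussian stencil of width $1.6$.

We ask whether weak convergence can be improved to strong convergence for this application and, if it cannot, how much faster the steps would have to increase. The question needs infinitely many pixels. An *image* is a function $\bar x:\mathbb Z^2\to[0,255]$, and a *stencil* is a nonzero finitely supported function $P:\mathbb Z^2\to\mathbb R$. Given the data $P*\bar x$, we write a candidate restoration as $\bar x+u$ and set

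$$\begin{gathered}\mathcal H=\ell^2(\mathbb Z^2),\qquad \mathcal C=\{u\in\mathcal H:0\le\bar x+u\le255\},\qquad Au=P*u,\\ \Phi(u)=\tfrac12\|Au\|^2,\qquad\mathcal F(u,v)=\Phi(v)-\Phi(u).\end{gathered}\tag{1}$$

The iterates are thus restoration errors. This bifunction satisfies Assumption 3.1 of [5]. Since $A$ is injective, the only solution is $0$.

Weak convergence without strong convergence was found by Baillon [7] for gradient flows, by Güler [8] for the proximal point method, and by Hundal [9] for alternating projections. Later examples concern Douglas–Rachford splitting [10, 11] and Cesàro means [12]. In these works the function or cone is built for the purpose. Borwein, Sims and Tam [13] ask what happens for the constraints used in practice, and the same question arises for the projected Landweber method in image restoration [14, 15]. In (1), both the operator and the intensity bounds are prescribed, and only the image and the starting point can be chosen. We know of no earlier counterexample in this setting.

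Our contributions are the following.

- For a class of separable stencils with algebraic weights (Definition 2.2), one image defeats both algorithms of [5] for all bounded or geometric steps, and for $\lambda_k=\exp(\exp(k^\beta))$ with $\beta<1/2$ (Theorem 3.7).
- For every stencil, $\beta\ge1/2$ gives strong convergence (Theorem 3.5a). Hence $1/2$ is the exact exponent for the Gaussian stencil of [5] with rationally rounded one-dimensional weights (Corollary 4.2).
- If an even stencil has a transfer function without critical zeros, then all nondecreasing steps give strong convergence (Theorem 3.5b).

The exponent has a simple explanation. Whenever $\log\log\lambda_k$ grows by a certain constant, a surviving error must make a quarter turn in $\mathcal H$. A quarter turn in $N$ iterations costs at least a constant times $1/N$ in squared norm, and these costs are summable exactly when $\beta<1/2$.

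The idea of successive quarter turns comes from [7, 9]. What is new is their realization by a fixed local operator. The zero lines of a separable transfer function cross, and wave packets at a crossing are damped very slowly. We show that sparse black and white pixels can move such a packet to a larger and distant one with almost no loss.

Section 2 collects the tools, Section 3 proves the theorems, and Section 4 treats the Gaussian stencil.

## 2 | Preliminaries

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalized measure, and let $|x|_{\mathbb T}$ be the distance from $x$ to $0$. We write $\hat u(\xi)=\sum_pu(p)e^{-ip\cdot\xi}$, $\mathbf e_p$ for the unit mass at $p$, and $\chi(x)=\max\{1-|x|,0\}$. The two coordinates of a pixel are its column and its row. For $t\ge2$ put

$$|u|_t^2=\|u\|^2+t\|Au\|^2,\qquad|\psi|_{t,*}^2=\int_{\mathbb T^2}\frac{|\hat\psi|^2}{1+t|\hat P|^2}.$$

Then $|\langle\psi,u\rangle|\le|\psi|_{t,*}|u|_t$. A small negative power of a nonzero trigonometric polynomial is integrable, by the Weierstrass preparation theorem. Taking $\psi=\mathbf e_p$ therefore gives $s\in(0,1)$, depending on $P$, with

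$$\|u\|_\infty^2\lesssim t^{-s}|u|_t^2.\tag{2}$$

**Lemma 2.1** ([16, Theorem 3.1]). *Fix logarithms of finitely many nonzero algebraic numbers. There is $\tau_0>0$ such that every nonzero linear combination of them with integer coefficients bounded by $B\ge2$ has modulus at least $B^{-\tau_0}$.*

**Definition 2.2.** A finitely supported even function $h:\mathbb Z\to\mathbb R$ is *admissible* if its values are algebraic, all zeros of $\hat h$ in $\mathbb T$ are simple, and some zero is an irrational multiple of $\pi$.

For the rest of this section, $h$ is admissible, $P=h\otimes h$, and $Z$ is the zero set of $\hat h$. Implied constants depend only on $h$. We have $|\hat h|\asymp\operatorname{dist}(\cdot,Z)$, and $0\notin Z$ because $\hat h$ is even. Applying Lemma 2.1 to $-1$ and the numbers $e^{i\zeta}$ gives

$$\Big|\sum_{\zeta\in Z}l_\zeta\zeta\Big|_{\mathbb T}\ \text{ is either }0\text{ or }\gtrsim(1+|l|)^{-\tau_0},\qquad l\in\mathbb Z^Z.\tag{3}$$

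For $\omega\in Z$ and $L\ge1$, a wave packet $g(p)=\chi((p-o)/L)\cos(\omega p+\phi)$ satisfies

$$\|g\|^2\lesssim L,\qquad\|h*g\|^2\lesssim1/L.\tag{4}$$

Indeed, $h$ annihilates the cosine, so $h*g$ is $O(1/L)$ on $O(L)$ points and zero elsewhere.

**Lemma 2.3.** *There are $\omega\in Z$ with $\omega/\pi$ irrational and an integer $\tau\ge1$ such that the following hold for all small $\varepsilon>0$, with $D=\lceil\varepsilon^{-\tau}\rceil$.*

a. *For each $x\in[0,1]$, any $D$ consecutive integers include a $q$ with $|q\omega-x|_{\mathbb T}\le\varepsilon$ and $|q\zeta|_{\mathbb T}\le\varepsilon+O(x)$ for all $\zeta\in Z$.*

b. *There is a function $0\le W\lesssim1/\varepsilon$ on $\mathbb T$, supported in $[-\varepsilon,\varepsilon]$, such that for $F\in\{W,\cos\}$, $\zeta\in Z$, $L\ge1$ and real $o,x,\phi$,*

$$\sum_{p\le o+xL}\chi\Big(\frac{p-o}L\Big)F(\omega p+\phi)e^{-i\zeta p}=E_\zeta(\phi)\,L\int_{-\infty}^x\chi+O(D).\tag{5}$$

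*Here $E_{\pm\omega}(\phi)=\frac12e^{\pm i\phi}$, and $E_\zeta=0$ for the other zeros. Moreover, $\sum_p\chi((p-o)/L)W(\omega p+\phi)\asymp L$ if $L\ge D/\varepsilon$.*

*Proof.* Among the zeros that are irrational multiples of $\pi$, choose $\omega$ with $l\omega\notin Z$ for all integers $|l|\ge2$. If there were none, repeated multiplication within this finite set would give one with $\zeta=l\zeta$ and $|l|\ge2$, which is impossible. Fix an integer $\tau\ge\tau_0+|Z|+1$.

(a) Let $\mathbb G\subset\mathbb T^Z$ be the closed group generated by $\boldsymbol\zeta=(\zeta)_{\zeta\in Z}$. Its identity component is a subtorus that projects onto the $\omega$-coordinate. Hence $\mathbb G$ contains a line $\{x\mathbf v:x\in\mathbb R\}$ with $\mathbf v_\omega=1$.

Let $F\ge0$ be a rescaled smooth bump that is supported in the sup-norm ball of radius $\varepsilon$ about $x\mathbf v$ and equals $1$ on the ball of half that radius. Then $\int_{\mathbb G}F\gtrsim\varepsilon^{|Z|}$, since $O(\varepsilon^{-|Z|})$ translates of the smaller ball cover $\mathbb G$. Also $\sum_l|\hat F(l)|(1+|l|)^{\tau_0}\lesssim\varepsilon^{-\tau_0}$. By (3), the mean of $F(q\boldsymbol\zeta)$ over $D$ consecutive integers is $\int_{\mathbb G}F+O(\varepsilon^{-\tau_0}/D)$, which is positive.

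(b) Take a rescaled smooth even bump, normalized so that $\hat W(\pm1)=1/2$. Then $\hat W(0)\asymp1$ and $\sum_l|\hat W(l)|(1+|l|)^{\tau_0}\lesssim D$. Expand $F$ in its Fourier series. The terms with $l\omega=\zeta$ occur only for $(l,\zeta)=\pm(1,\omega)$, and they give the main term up to $O(1)$. By summation by parts and (3), every other term is $O(|\hat F(l)|(1+|l|)^{\tau_0})$. The same argument with $\zeta$ replaced by $0$ proves the last assertion. □

For a finitely supported $\sigma:\mathbb Z\to\mathbb R$, define

$$\operatorname{disc}(\sigma)=\max_{\zeta\in Z}\ \sup_x\Big|\sum_{p\le x}\sigma(p)e^{-i\zeta p}\Big|.$$

**Lemma 2.4.** *For finitely supported $\sigma,\sigma'$ and $t\ge2$,*

$$|\sigma\otimes\sigma'|_{t,*}^2=|\sigma'\otimes\sigma|_{t,*}^2\lesssim t^{-1/2}\log t\cdot\operatorname{disc}(\sigma)\,\|\sigma\|_1\|\sigma'\|_1^2.$$

*In particular, $|\mathbf e_p|_{t,*}^2\lesssim t^{-1/2}\log t$.*

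*Proof.* Bound $|\hat\sigma'|$ by $\|\sigma'\|_1$ and integrate in the second variable. It remains to estimate

$$\int|\hat\sigma|^2\min\{1,(\sqrt t\,|\hat h|)^{-1}\}.$$

We follow the proof of Gallagher's lemma [17]. Let $\zeta\in Z$, $0<\delta\le2\pi$ and $N=\lceil1/\delta\rceil$. The convolution of $\sigma(p)e^{-i\zeta p}$ with $1_{[1,N]}$ has sup norm at most $2\operatorname{disc}(\sigma)$ and $\ell^1$ norm at most $N\|\sigma\|_1$. The transform of $1_{[1,N]}$ has modulus $\gtrsim N$ on $[-\delta,\delta]$. Plancherel's identity gives

$$\int_{|\xi-\zeta|\le\delta}|\hat\sigma|^2\lesssim\delta\operatorname{disc}(\sigma)\|\sigma\|_1.$$

Now sum over the $O(\log t)$ dyadic scales $\delta=2^lt^{-1/2}$. □

## 3 | Main Results

For problem (1), the two methods of [5] read as follows.

**ALGORITHMS 1 AND 2** | Choose $w_0,x_1\in\mathcal H$. For $k=1,2,\dots$:

1. Set $w_k=\frac{\varphi-1}{\varphi}x_k+\frac1\varphi w_{k-1}$. In Algorithm 2, set $w_k=x_k$ instead when $k$ is even.
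2. Compute $y_k=\arg\min_{y\in\mathcal C}\{\kappa_1\lambda_k\Phi(y)+\frac12\|y-w_k\|^2\}$.
3. With $\mathcal H_k=\{z:\langle w_k-\kappa_1\lambda_k\nabla\Phi(y_k)-y_k,z-y_k\rangle\le0\}$, compute $z_k=\arg\min_{z\in\mathcal H_k}\{\kappa_2\lambda_k\Phi(z)+\frac12\|z-w_k\|^2\}$.
4. Set $x_{k+1}=(1-\alpha_k)w_k+\alpha_kz_k$.

The quotient in the self-adaptive rule of [5] vanishes for (1), so that rule becomes $\lambda_{k+1}=\delta_k\lambda_k+p_k$ with $\delta_k\ge1$ and $p_k\ge0$. We drop the summability conditions that make it bounded.

**Assumption 3.1.** The parameters satisfy $\varphi>1$, $0<\kappa_2\le\kappa_1$ and $0<\underline\alpha\le\alpha_k\le1$. The sequence $\{\lambda_k\}$ is positive and nondecreasing.

We write $\Lambda_k=\lambda_1+\dots+\lambda_k$. Our proofs use the algorithms only through the next lemma.

**Lemma 3.2.** *Under Assumption 3.1 there are $a,b>0$, depending only on $\varphi,\kappa_1,\kappa_2,\underline\alpha$, such that for all $v\in\mathcal C$,*

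$$\begin{aligned}\|w_{k+1}-v\|^2\le{}&\|w_k-v\|^2+b\lambda_k\|Av\|^2\\&-a\big(\lambda_k\|Ay_k\|^2+\|w_k-y_k\|^2+\|w_{k+1}-w_k\|^2\big).\end{aligned}\tag{6}$$

*Moreover, $\|x_{k+1}-w_k\|\lesssim\|w_{k+1}-w_k\|$.*

*Proof.* Omit the index $k$. Since $z\in\mathcal H_k$ and $\Phi$ is convex,

$$\kappa_1\lambda(\|Ay\|^2-\|Az\|^2)\le\|w-z\|^2-\|w-y\|^2-\|y-z\|^2.$$

Since $v\in\mathcal C\subset\mathcal H_k$, the optimality of $z$ gives

$$\kappa_2\lambda(\|Az\|^2-\|Av\|^2)\le\|w-v\|^2-\|z-v\|^2-\|w-z\|^2.$$

Multiply the first inequality by $\kappa_2/\kappa_1\le1$ and add the second:

$$\|z-v\|^2\le\|w-v\|^2-\kappa_2\lambda(\|Ay\|^2-\|Av\|^2)-\frac{\kappa_2}{\kappa_1}\big(\|w-y\|^2+\|y-z\|^2\big).$$

Finally, $w_{k+1}=w_k+\tilde\alpha_k(z_k-w_k)$, where $\tilde\alpha_k$ is $\alpha_k$ or $\alpha_k(\varphi-1)/\varphi$. Both claims follow from convexity of the squared norm and the triangle inequality. □

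Taking $v=0$ shows that $\|w_k\|$ decreases to a limit $\rho$ and that

$$\sum_k\big(\lambda_k\|Ay_k\|^2+\|w_k-y_k\|^2+\|w_{k+1}-w_k\|^2\big)\le\|w_1\|^2/a.\tag{7}$$

Hence $\|x_k\|\to\rho$. By (2), $\|x_k\|_\infty\to0$, and so $x_k\rightharpoonup0$. Strong convergence means $\rho=0$.

The next lemma limits how fast the error can travel. Let $\Omega_r=\{p:|p|_\infty\le r\}$.

**Lemma 3.3.** *If $r_k^2/\Lambda_k\to\infty$, then $\|1_{\Omega_{r_k}}w_k\|\to\rho$.*

*Proof.* Put $\chi_r(p)=\chi(|p|_\infty/r)$ and $D_l=\|w_l\|^2-\|w_{l+1}\|^2$. We have $\chi_ry_l\in\mathcal C$ and $\|A(\chi_ry_l)\|\le\|Ay_l\|+O(1/r)$. Apply (6) with $v=\chi_ry_l$, and use (6) with $v=0$ to bound $\lambda_l\|Ay_l\|^2$ and $\|w_l-y_l\|^2$ by $D_l/a$. This gives

$$\begin{aligned}\langle\chi_rw_{l+1},w_{l+1}\rangle-\langle\chi_rw_l,w_l\rangle&\ge2\langle w_{l+1}-w_l,\chi_ry_l\rangle-\|w_l-y_l\|^2\\&\ge-O(D_l+\lambda_l/r^2).\end{aligned}$$

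Sum over $k_0\le l<k$ with $r=r_k$. Let $k\to\infty$, and then $k_0\to\infty$. □

**Definition 3.4.** Put $\ell_k=\log\log(\lambda_k+16)$. The steps are *slow* if $\ell_{k+1}-\ell_k=O(\ell_k^{-q})$ for some $q>1$. They are *fast* if $\ell_{k+1}-\ell_k\ge c/\ell_k$ for some $c>0$ and all large $k$.

Bounded and geometric steps are slow. For $\lambda_k=\exp(\exp(k^\beta))$ with $\beta>0$, we have $\ell_{k+1}-\ell_k\asymp\ell_k^{1-1/\beta}$. These steps are slow for $\beta<1/2$ and fast for $\beta\ge1/2$.

**Theorem 3.5** (Strong convergence). *Let Assumption 3.1 hold. Both algorithms converge strongly for problem (1), for every image and every starting point, in each of the following cases:*

a. *the steps are fast;*

b. *$P$ is even, and $\hat P$ and $\nabla\hat P$ have no common zero.*

*Proof.* (a) Here $\ell_k^2\gtrsim k$, so $\Lambda_k\le k\lambda_k=o(\lambda_k^2)$. Lemma 3.3 therefore applies with $r_k=\lambda_k$. By (2) and (7), $\|y_l\|_\infty^2\lesssim\lambda_l^{-s}$.

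Put $M=\log(3/s)$. If $\ell_l\ge\ell_k+M$, then $\lambda_l\ge\lambda_k^{3/s}$, and hence $\|1_{\Omega_{r_k}}y_l\|^2\lesssim1/\lambda_k$. Suppose that $\rho>0$. Then, for all large $k$,

$$\ell_l\ge\ell_k+M\quad\Longrightarrow\quad\|w_l-w_k\|\ge\rho/2.$$

By (7), it follows that $\ell_{k+1}-\ell_k<M$ eventually. Starting from a large index, let $k_{n+1}$ be the first $k$ with $\ell_k\ge\ell_{k_n}+M$. Then $\ell_{k_n}\lesssim n$, and fastness gives $k_{n+1}-k_n\lesssim n$. By the Cauchy–Schwarz inequality,

$$\sum_{k_n\le k<k_{n+1}}\|w_{k+1}-w_k\|^2\gtrsim\rho^2/n.$$

Summing over $n$ contradicts (7).

(b) We use an uncertainty estimate of Agmon–Hörmander type [18]. For small $\delta$, split $\{|\hat P|<\delta\}$ into sets $E_1,E_2$ with $|\partial_j\hat P|\gtrsim1$ on $E_j$. On a line parallel to the $j$th axis, $\hat P$ has a bounded number of intervals of monotonicity. Such a line therefore meets $E_j$ in measure $O(\delta)$.

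By the Cauchy–Schwarz inequality, the part of $y$ with spectrum in $E_j$ has squared norm $O(\delta\|y\|^2)$ on each lattice line $\{p_j=\text{const}\}$. Consequently, for $r\ge1$,

$$\|1_{\Omega_r}y\|\le\|Ay\|/\delta+O(\sqrt{r\delta})\,\|y\|.$$

Since $\sum\lambda_k/\Lambda_k=\infty$, (7) yields a subsequence and numbers $0<\eta_k\to0$ with $\Lambda_k\|Ay_k\|^2\le\eta_k^8$. Along it, take $r_k=\sqrt{\Lambda_k}/\eta_k$ and $\delta=\eta_k^2/\sqrt{\Lambda_k}$. Then $\|1_{\Omega_{r_k}}y_k\|\to0$, and Lemma 3.3 gives $\rho=0$. □

Among the even stencils supported in a fixed square centered at the origin, condition (b) is open. It is also dense, by Sard's theorem applied to $P+c\,\mathbf e_0$. It fails for $h\otimes h$ whenever $\hat h$ has a zero.

We now build a path that the iterates will be forced to follow. Part (iii) below says that no feasible and almost invisible error points against the direction of the path.

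**Proposition 3.6.** *Let $h$ be admissible and $P=h\otimes h$. There exist an image $\bar x$ with values in $\{0,128,255\}$, vectors $m_i\in\mathcal H$, finitely supported $v_i\in\mathcal C$, times $t_i\uparrow\infty$, and a summable sequence $\epsilon_i\ge0$ such that:*

i. $\|m_i\|\to1$ *and* $\sum_i\|m_{i+1}-m_i\|^2<\infty$;

ii. $\|v_i-m_i\|+t_i\|Av_i\|^2\le\epsilon_i$;

iii. $\langle y,m_{i+1}-m_i\rangle\ge-\epsilon_i|y|_{t_i}$ *for all* $y\in\mathcal C$;

iv. *the numbers $s_i=\log\log t_i$ satisfy $s_i^q(s_{i+1}-s_i)\to\infty$ for every $q>1$.*

*Proof.* **Step 1: Scales and the path.** Take $\omega,\tau$ from Lemma 2.3, and fix $\gamma>1$ with $(\gamma^2-1)(12\tau+51)\le1$. Put

$$L_n=2^{\lfloor\gamma^n\rfloor},\quad S_n=L_nL_{n+1},\quad X_n=\frac{L_{n+2}}{L_n}=\frac{S_{n+1}}{S_n},\quad J_n=\lceil n\log^2n\rceil,\quad K_n=X_{n-2}^{2/J_n}.$$

The indices $i$ are the pairs $(n,j)$ with $n\ge n_0$ and $0\le j<J_n$, in lexicographic order. Here $n_0$ is large, and we call $n$ the *stage*. Set

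$$t_{n,j}=S_{n-2}^2K_n^j.$$

Then $t_{i+1}=K_nt_i$ for every $i$ in stage $n$, including the last. Thus $s_i\asymp n$ and $s_{i+1}-s_i\asymp1/J_n$, which proves (iv).

Within stage $n$ we write $S,X,J,K$ without the index. We put $\varepsilon=X^{-12}$ and take $D=\varepsilon^{-\tau}$ and $W$ from Lemma 2.3. For large $n$,

$$X\le X_{n+1}\le X^2,\qquad L_n\ge X^{50}D,\qquad K\le X,\qquad X^{-4}S^2\le t_{n,j}\le S_{n-1}^2.\tag{8}$$

Call a quantity *negligible* if it is $O(n^{-q})$ for every $q$, uniformly in $j$. Negative powers of $X$ and $K$ are negligible, even after multiplication by powers of $J$. So is $X^{-1}\log t_{n,j}$.

By Lemma 2.3a, choose an integer $Q\in[1,D]$ with

$$|Q\omega-\sqrt\varepsilon|_{\mathbb T}\le\varepsilon,\qquad|Q\zeta|_{\mathbb T}\lesssim\sqrt\varepsilon\quad(\zeta\in Z).$$

Define

$$G=G_n=\Big\lceil\frac{\varepsilon X^5S}{Q\sqrt K}\Big\rceil,\qquad\text{so that}\qquad10L_{n+2}\le G\le\tfrac12\sqrt\varepsilon\,S.\tag{9}$$

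Let $o_{n_0}=o_{n_0+1}=0$ and $o_{n+2}=o_n+G_n$. Put

$$\chi_n(p)=\chi\Big(\frac{p-o_n}{L_n}\Big),\quad\phi_n(p)=\omega p+\frac{n\pi}4,\quad\nu_n=\sqrt{3/L_n},\quad g_n=\nu_n\chi_n\sin\phi_n.$$

Then $\|g_n\|^2=1+O(1/L_n)$. Set $f_n=g_n\otimes g_{n+1}$ for even $n$, and $f_n=g_{n+1}\otimes g_n$ for odd $n$. By (4), $\|Af_n\|\lesssim1/S_n$.

Let $I_n=[o_n-2L_n,o_n+2L_n]$. The packet $f_n$ is supported in the rectangle $R_n$, defined as $I_n\times I_{n+1}$ for even $n$ and $I_{n+1}\times I_n$ for odd $n$. By (9), intervals of the same parity are disjoint. The rectangles therefore form a disjoint staircase.

With $\theta_j=j\pi/(2J)$, define

$$m_{n,j}=\cos\theta_j\,f_n+\sin\theta_j\,f_{n+1},\qquad d_{n,j}=-\sin\theta_j\,f_n+\cos\theta_j\,f_{n+1}.$$

In stage $n$,

$$m_{i+1}-m_i=\sin\frac{\pi}{2J}\,d_i-\Big(1-\cos\frac\pi{2J}\Big)m_i.\tag{10}$$

Since $\sum1/J_n<\infty$, (i) holds. By (8), $t_i\|Am_i\|^2\lesssim X_{n-1}^{-2}$, which is negligible.

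From now on we describe an even stage $n$. For an odd stage, exchange rows and columns. Write $g=g_{n+1}$ and $\phi=\phi_n$. Then

$$f_n=g_n\otimes g,\qquad f_{n+1}=g_{n+2}\otimes g,\qquad g_{n+2}=X^{-1/2}\nu_n\chi_{n+2}\cos\phi.$$

**Step 2: Approximating $d_{n,j}$ on pixels where the packets are small.** Fix $j$, write $t=t_{n,j}$, and put

$$\vartheta=\arctan(X^{-1/2}\tan\theta_j),\qquad\Gamma=\sqrt X\,\nu_n\frac{\cos\theta_j}{\cos\vartheta}\le\sqrt X\,\nu_n.$$

For each column $c$ with $\chi_n(c)>0$, use Lemma 2.3a with $x=0$ to choose a column $c'$ such that

$$0\le c'-o_{n+2}-X(c-o_n)<D,\qquad|(c'-c)\zeta|_{\mathbb T}\le\varepsilon\quad(\zeta\in Z).\tag{11}$$

Then $G/2\le c'-c\le2G$. A *link* is the four-pixel function

$$\psi_{c,r}=(\mathbf e_{c'}-\mathbf e_c)\otimes\frac{\mathbf e_{r+Q}-\mathbf e_{r-Q}}{2\sin Q\omega}.$$

Give it the weight $U(c)U'(r)\ge0$, where

$$U=\Gamma\chi_nW(\phi-\vartheta),\qquad U'=\nu_{n+1}\chi_{n+1}W(\phi_{n+1}).$$

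The weighted sum of all links is $\sigma\otimes\tilde g$, where

$$\sigma=\sum_cU(c)(\mathbf e_{c'}-\mathbf e_c),\qquad\tilde g(r)=\frac{U'(r-Q)-U'(r+Q)}{2\sin Q\omega}.$$

We also define

$$\sigma'=\Gamma\big[\cos\vartheta\,\chi_nW(\phi)-X^{-1}\sin\vartheta\,\chi_{n+2}W(\phi-\pi/2)\big],\qquad\bar\Psi=\sigma\otimes\tilde g+\sigma'\otimes g.$$

The total weight of the links and the norm $\|\sigma'\otimes g\|_1$ are both $O(\sqrt{XS})$. We claim that

$$|\bar\Psi-d_{n,j}|_{t,*}^2\lesssim X^{-3}\log t.\tag{12}$$

Write $\sim$ for equality up to a sequence of discrepancy $O(\varepsilon\Gamma L_n)$. By (5),

$$\begin{aligned}\sum_cU(c)\mathbf e_c&\sim\Gamma\chi_n\cos(\phi-\vartheta),\\ \sum_cU(c)\mathbf e_{c'}&\sim\Gamma X^{-1}\chi_{n+2}\cos(\phi-\vartheta),\\ \sigma'&\sim\Gamma\big[\cos\vartheta\,\chi_n\cos\phi-X^{-1}\sin\vartheta\,\chi_{n+2}\sin\phi\big].\end{aligned}$$

To check the second line, note that the conditions $c'\le o_{n+2}+xL_{n+2}$ and $c\le o_n+xL_n$ differ for $O(D)$ columns, each of weight $O(\Gamma/\varepsilon)$. Replacing $e^{-i\zeta c'}$ by $e^{-i\zeta c}$ costs $O(\varepsilon\Gamma L_n)$, by (11). Now apply (5) to both sides.

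Combining the three lines gives

$$\sigma+\sigma'\sim\Gamma\big[X^{-1}\cos\vartheta\,\chi_{n+2}\cos\phi-\sin\vartheta\,\chi_n\sin\phi\big]=\cos\theta_j\,g_{n+2}-\sin\theta_j\,g_n=:g^*.$$

All of $\sigma,\sigma',g^*$ have $\ell^1$ norm $O(\sqrt{XL_n})$, and $d_{n,j}=g^*\otimes g$.

Next, by (5) and $Q\le D$, the partial sum of $\tilde g(r)e^{-i\zeta r}$ up to $o_{n+1}+xL_{n+1}$ equals

$$\nu_{n+1}\Big[-i\frac{\sin Q\zeta}{\sin Q\omega}\,E_\zeta\Big(\frac{(n+1)\pi}4\Big)L_{n+1}\int_{-\infty}^x\chi+O(D/\sqrt\varepsilon)\Big].$$

The main term is the one that (5) gives for $g$. Therefore

$$\operatorname{disc}(\tilde g-g)\lesssim\varepsilon\sqrt{L_{n+1}},\qquad\|\tilde g-g\|_1\lesssim\sqrt{L_{n+1}/\varepsilon}.$$

Apply Lemma 2.4 to both terms of

$$\bar\Psi-d_{n,j}=\sigma\otimes(\tilde g-g)+(\sigma+\sigma'-g^*)\otimes g.$$

The resulting bound is $O(t^{-1/2}\log t\cdot XS\sqrt\varepsilon)$. By (8), this proves (12).

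**Step 3: Sparsification and the image.** We use Maurey's empirical method [19]. Put

$$B_j=\lceil X^6S^2/t_{n,j}\rceil\in[X^6,2X^{10}].$$

Sample $B_j$ links with probabilities proportional to their weights. Also sample $B_j$ single pixels, called *pins*, with probabilities proportional to $|\sigma'\otimes g|$. Each pin carries the sign of $\sigma'\otimes g$. All samples, for all $(n,j)$, are independent.

Multiply the empirical mean of the links by their total weight, and that of the signed pins by $\|\sigma'\otimes g\|_1$. Let $\Psi_{n,j}$ be the sum, so that $\mathbb E\Psi_{n,j}=\bar\Psi$.

Write $\Delta_l=\operatorname{dist}(\xi_l,Z)$. By (11) and the choice of $Q$,

$$\begin{aligned}|\hat\psi_{c,r}(\xi)|&\lesssim\big(\varepsilon+\min\{1,G\Delta_1\}\big)\big(1+\varepsilon^{-1/2}\min\{1,Q\Delta_2\}\big)\\&\lesssim1+\varepsilon^{-1/2}\min\{1,G\Delta_1\}\min\{1,Q\Delta_2\}.\end{aligned}$$

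Hence $|\psi_{c,r}|_{t,*}^2\lesssim t^{-1/2}\log t+GQ/(\varepsilon t)$. Independence, (8) and (9) now give

$$\mathbb E|\Psi_{n,j}-\bar\Psi|_{t,*}^2\lesssim\frac{XS}{B_j}\Big(\frac{\log t}{\sqrt t}+\frac{GQ}{\varepsilon t}\Big)\lesssim X^{-3}\log t+K^{-1/2}.$$

By (12) and Markov's inequality, the following fails only with negligible probability:

$$|\Psi_{n,j}-d_{n,j}|_{t_{n,j},*}\le n^{-4}\qquad(0\le j<J).\tag{13}$$

Stage $n$ uses at most $X^{11}$ pixels, all in $R_n\cup R_{n+1}$. The strip $\mathbb Z\times I_{n+1}$ meets no other rectangle. It therefore contains sampled pixels only from stages $n-1,n,n+1$, at most $3X^{22}$ in all. We require:

**(S)** *If two pixels belong to different samples, and at least one of these samples is from stage $n$, then their rows differ by more than $2Q$.*

Pixels outside the strip cause no violation. The row of a pixel sampled in stage $n$ takes any given value with probability $O(1/(\varepsilon L_n))$. So (S) fails with probability $O(X^{33}D/(\varepsilon L_n))=O(X^{-5})$.

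For large $n_0$, the sum of all failure probabilities is less than one. Fix an outcome for which (13) and (S) hold at every stage. No pixel is then sampled twice. Define $\bar x=0$ at sampled pixels with a positive coefficient, $\bar x=255$ at those with a negative coefficient, and $\bar x=128$ elsewhere.

Every $y\in\mathcal C$ satisfies $\langle y,\Psi_i\rangle\ge0$. Thus $\langle y,d_i\rangle\ge-n^{-4}|y|_{t_i}$ by (13). By (10), (iii) holds with $\epsilon_i=O(n^{-4}+J_n^{-2})$, which is summable over $i$.

**Step 4: Making the path feasible.** Fix $m=m_i$ and $t=t_i$. We correct $m$ so that it has the permitted sign at every sampled pixel. Only the stages $n$ within distance one of the stage of $i$ need attention, since $m$ vanishes at all other sampled pixels. For such an $n$ we have $t\le S^2$, and on $R_n\cup R_{n+1}$,

$$m=\mu f_n+\mu'f_{n+1},\qquad\mu,\mu'\in[0,1].$$

By the definition of the path,

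$$\mu\tan\theta_j>\mu'\quad\Longrightarrow\quad j\ge1\text{ and }i\text{ precedes }(n,j)\quad\Longrightarrow\quad t\le t_{n,j}/K.\tag{14}$$

Put $\Pi_{c,L}(p)=\chi((p-c)/L)\cos(\omega(p-c))$.

At a pin $(c,r)$, the definition of $\sigma'$ gives $|m(c,r)|\lesssim\varepsilon S^{-1/2}$. Subtract $m(c,r)\,\Pi_{c,S}\otimes\mathbf e_r$, which makes the value there zero.

Now take a link of index $(n,j)$ and one of its rows $r'=r\pm Q$. A feasible $u$ must satisfy

$$\pm u(c',r')\ge0\ge\pm u(c,r').$$

Since $|\phi_{n+1}(r)|_{\mathbb T}\le\varepsilon$, we have $0\le\pm g(r')\lesssim\sqrt\varepsilon\,\nu_{n+1}$. Subtract $m(c',r')\,\Pi_{c',S}\otimes\mathbf e_{r'}$. The value at $(c',r')$ becomes zero.

By (9) and (11), $\Pi_{c',S}(c)=1+O(\sqrt\varepsilon)$. Also $|\phi(c)-\vartheta|_{\mathbb T}\le\varepsilon$, $|\phi(c')-\vartheta|_{\mathbb T}\le2\varepsilon$, and $\chi_{n+2}(c')=\chi_n(c)+O(\varepsilon)$. So $\pm1$ times the new value at $(c,r')$ equals

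$$|g(r')|\Big[\nu_{n+2}\chi_n(c)\cos\vartheta\,(\mu\tan\theta_j-\mu')+O(\sqrt\varepsilon\,\nu_n)\Big].$$

Let $V$ be the positive part of this number. Since $\tan\theta_j\le J$,

$$V^2\lesssim\frac{\varepsilon}{XS}\Big(J^2\,1_{\{\mu\tan\theta_j>\mu'\}}+\varepsilon X\Big).\tag{15}$$

Subtract $\pm V\,\Pi_{c,G/2}\otimes\Pi_{r',Q}$. This repairs the sign at $(c,r')$ and leaves the other three pixels of the link unchanged.

All these corrections lie in the strip $\mathbb Z\times I_{n+1}$. By (S), each vanishes at the pixels of every other sample, of any stage. So all sign conditions now hold.

It remains to estimate the corrections. The single-row corrections lie in distinct rows, so their images under $A$ have bounded overlap. Their amplitudes are $O(\sqrt{\varepsilon/S})$. By (4), their sum $u'$ satisfies

$$|u'|_t^2\lesssim X^{11}\frac\varepsilon S\Big(S+\frac tS\Big)\lesssim X^{-1}.$$

The remaining corrections also occupy disjoint sets of rows. Let $u''$ be their sum. By (4), (9) and (15),

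$$\|u''\|^2\lesssim X^{11}\frac{\varepsilon J^2}{XS}\,GQ\lesssim J^2X^{-9}.$$

Using also (8) and (14),

$$\begin{aligned}t\|Au''\|^2&\lesssim\sum_j\frac{tB_j}{GQ}\cdot\frac{\varepsilon}{XS}\Big(J^21_{\{\mu\tan\theta_j>\mu'\}}+\varepsilon X\Big)\\&\lesssim\sqrt K\sum_j\frac t{t_{n,j}}\Big(J^21_{\{\mu\tan\theta_j>\mu'\}}+\varepsilon X\Big)\\&\lesssim J^3K^{-1/2}+JX^{-6}.\end{aligned}$$

All three bounds are negligible, and at most three stages are involved. Let $v_i$ be the corrected vector. It is finitely supported, and $\|v_i-m_i\|+t_i\|Av_i\|^2$ is negligible. For large $n_0$ we have $\|v_i\|_\infty\le2$, so the sign conditions imply $v_i\in\mathcal C$. Enlarging $\epsilon_i$ proves (ii). □

**Theorem 3.7** (Failure of strong convergence). *Let $h$ be admissible and $P=h\otimes h$. There is an image $\bar x$, depending only on $h$ and taking values in $\{0,128,255\}$, with the following property. Suppose that Assumption 3.1 holds, the steps are slow, and $\eta\in(0,1)$. Then there is a nonzero finitely supported $u\in\mathcal C$ such that, for all $w_0,x_1$ in a neighborhood of $u$, both algorithms satisfy*

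$$\|x_k\|_\infty\to0,\qquad\lim_{k\to\infty}\|x_k\|\ge(1-\eta)\|u\|.$$

*Proof.* Use the objects of Proposition 3.6. Let $N_i$ be the least $N$ with $\Lambda_N\ge t_i$. For large $i$ we have $\lambda_{N_i-1}<t_i$, so slowness gives $\ell_{N_i}\le s_i+O(s_i^{-q})$. Since $\Lambda_{N_i}\le t_i+\lambda_{N_i}$, property (iv) implies $\Lambda_{N_i}\le t_{i+1}/2$. Thus, for all large $i$,

$$\sum_{N_{i-1}<k\le N_i}\lambda_k\ge t_i/2.$$

Fix a large $i_0$, and suppose that $\|w_1\|\le2$. For $i\ge i_0$, let $k_i$ minimize $\|Ay_k\|$ over $N_{i-1}<k\le N_i$. Put $k_{i_0-1}=1$. By (7), $|y_{k_i}|_{t_i}=O(1)$. Also $\sum_{k<k_i}\lambda_k<t_i$.

Set $\mathcal E_i(w)=\|w\|^2-2\langle w,m_i\rangle$. Summing (6) with $v=v_i$ over $k_{i-1}\le k<k_i$ and using (ii), we obtain

$$\mathcal E_i(w_{k_i})\le\mathcal E_i(w_{k_{i-1}})+(b+8)\epsilon_i.$$

Applying (iii) to $y_{k_i}$ gives

$$\mathcal E_{i+1}(w_{k_i})\le\mathcal E_i(w_{k_i})+O(\epsilon_i)+2\|w_{k_i}-y_{k_i}\|\,\|m_{i+1}-m_i\|.$$

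Add these inequalities. The indices $k_i$ with $i\ge i_0$ are distinct. So (7), (i) and the Cauchy–Schwarz inequality show that the total error tends to zero as $i_0\to\infty$. Since $\|m_i\|\to1$,

$$\sup_{i\ge i_0}\|w_{k_i}-m_i\|^2\le\|w_1-m_{i_0}\|^2+o(1)\qquad(i_0\to\infty),$$

uniformly over $\|w_1\|\le2$.

Take $u=v_{i_0}$ with $i_0$ large, and take $w_0,x_1$ close to $u$. Then $\|u\|$ and $\rho=\lim_i\|w_{k_i}\|$ are as close to $1$ as we wish. The convergence $\|x_k\|_\infty\to0$ was shown after (7). □

*Remark 3.8.* Theorems 3.5 and 3.7 hold for the sequence $\{w_k\}$ of any method that satisfies (6) with points $y_k\in\mathcal C$. This includes the proximal point method, with $y_k=w_{k+1}$. It also includes the projected Landweber method $w_{k+1}=P_{\mathcal C}(w_k-\lambda A^*Aw_k)$, where $P_{\mathcal C}$ is the metric projection, $w_1\in\mathcal C$ and $0<\lambda<2/\|A\|^2$. Indeed, with $e=w_{k+1}-w_k$, the projection inequality gives

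$$\|w_{k+1}-v\|^2\le\|w_k-v\|^2-\big[\|e\|^2+2\lambda\langle Aw_k,Ae\rangle+2\lambda\|Aw_k\|^2\big]+2\lambda\langle Aw_k,Av\rangle.$$

The bracket dominates a positive multiple of $\|e\|^2+\|Aw_k\|^2$. Young's inequality then yields (6) with $y_k=w_k$.

## 4 | Application to Gaussian Image Restoration

**Example 4.1.** The $9\times9$ Gaussian stencil of width $1.6$ in [5, Example 4.3] is the tensor square of a filter with weights proportional to $e^{-j^2/5.12}$, $|j|\le4$. Let $h$ be any even rational filter supported in $\{-4,\dots,4\}$ with $h(0)>0$ and

$$\big|h(j)/h(0)-e^{-j^2/5.12}\big|\le10^{-5}.$$

Single- and double-precision roundings of the normalized filter have this form. We show that $h$ is admissible.

Write $\hat h(\xi)=h(0)R(2\cos\xi)$. For the unrounded weights, to six decimals,

$$R(y)=0.043937y^4+0.172422y^3+0.282086y^2+0.305313y+0.172207.$$

Rounding changes $R$ by at most $8\cdot10^{-5}$ and $R''$ by at most $7\cdot10^{-4}$ on $[-2,2]$. Hence, for every such $h$,

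$$R''>0.05\ \text{ on }[-2,2],\qquad R(-2)>0.01,\qquad R(-1.3)<-0.001,\qquad R(-1.26)>0.001.$$

So $\hat h$ has exactly four zeros, all simple. One of them satisfies $-1.3<2\cos\zeta<-1.26$, and therefore

$$\frac5{14}<\frac\zeta{2\pi}<\frac4{11}.$$

The number $e^{i\zeta}$ has degree at most $8$ over $\mathbb Q$. If it were a root of unity, its order would be at most $24$ or equal to $30$. But $5/14$ and $4/11$ are Farey neighbors, so each reduced fraction between them has denominator $25$ or at least $36$. Thus $\zeta/\pi$ is irrational.

Theorems 3.5 and 3.7 now give the exact exponent.

**Corollary 4.2.** *Let $P=h\otimes h$ with $h$ as in Example 4.1. Let Assumption 3.1 hold with $\lambda_k=\exp(\exp(k^\beta))$, $\beta>0$. Each of Algorithms 1 and 2 converges strongly for problem (1), for every image and every starting point, if and only if $\beta\ge1/2$. Strong convergence also fails, for some image and starting point, under the bounded step-size rule of [5].*

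**Observations.** The scope of the example is as follows.

1. The grid must be infinite, because weak and strong convergence coincide on a finite grid. The bad starting images differ from $\bar x$ at finitely many pixels. We make no claim about constant starting images.
2. Algebraic weights enter only through (3). We have not proved (3) for the unrounded, transcendental Gaussian weights, so the necessity statement does not cover them.
3. The failure depends on the crossings of the zero lines of $\hat P$. By Theorem 3.5b and Sard's theorem, adding almost any constant to the central entry of the stencil restores strong convergence for all images and all nondecreasing steps.

## References

1. E. Blum and W. Oettli, "From Optimization and Variational Inequalities to Equilibrium Problems," *Mathematics Student* 63 (1994): 123–145.
2. G. M. Korpelevich, "The Extragradient Method for Finding Saddle Points and Other Problems," *Ekonomika i Matematicheskie Metody* 12 (1976): 747–756.
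3. D. Q. Tran, M. L. Dung, and V. H. Nguyen, "Extragradient Algorithms Extended to Equilibrium Problems," *Optimization* 57 (2008): 749–776.
4. Y. Censor, A. Gibali, and S. Reich, "The Subgradient Extragradient Method for Solving Variational Inequalities in Hilbert Space," *Journal of Optimization Theory and Applications* 148 (2011): 318–335.
5. H. ur Rehman, N. Pholasa, and N. Pakkaranang, "Golden Ratio-Inspired Subgradient Extragradient Algorithms With Increasing Self-Adaptive Step Sizes for Solving Equilibrium Problems and Applications to Image Restoration," *Mathematical Methods in the Applied Sciences* (2026).
6. Y. Malitsky, "Golden Ratio Algorithms for Variational Inequalities," *Mathematical Programming* 184 (2020): 383–410.
7. J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," *Journal of Functional Analysis* 28 (1978): 369–376.
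8. O. Güler, "On the Convergence of the Proximal Point Algorithm for Convex Minimization," *SIAM Journal on Control and Optimization* 29 (1991): 403–419.
9. H. S. Hundal, "An Alternating Projection That Does Not Converge in Norm," *Nonlinear Analysis* 57 (2004): 35–61.
10. M. N. Bùi and P. L. Combettes, "The Douglas–Rachford Algorithm Converges Only Weakly," *SIAM Journal on Control and Optimization* 58 (2020): 1118–1120.
11. M. N. Bùi, H. Luo, and X. Wang, "The Douglas–Rachford Algorithm for Normal Cones Converges Only Weakly," arXiv:2610.26147 (2026).
12. H. H. Bauschke and T. T. Tung, "A Family of Alternating Projection Examples Whose Cesàro Means Fail to Converge Strongly," arXiv:2611.14829 (2026).
13. J. M. Borwein, B. Sims, and M. K. Tam, "Norm Convergence of Realistic Projection and Reflection Methods," *Optimization* 64 (2015): 161–178.
14. B. Eicke, "Iteration Methods for Convexly Constrained Ill-Posed Problems in Hilbert Space," *Numerical Functional Analysis and Optimization* 13 (1992): 413–429.
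15. M. Piana and M. Bertero, "Projected Landweber Method and Preconditioning," *Inverse Problems* 13 (1997): 441–463.
16. A. Baker, *Transcendental Number Theory* (Cambridge University Press, 1975).
17. P. X. Gallagher, "A Large Sieve Density Estimate Near $\sigma=1$," *Inventiones Mathematicae* 11 (1970): 329–339.
18. S. Agmon and L. Hörmander, "Asymptotic Properties of Solutions of Differential Equations With Simple Characteristics," *Journal d'Analyse Mathématique* 30 (1976): 1–38.
19. G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle* (École Polytechnique, 1980–1981), Exposé 5.
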